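\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mesh Stability with Identical Controllers and\\ Constant Spacing on a Circular Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks whether the classical conflict between constant spacing, identical controllers and string stability survives when a platoon turns. For kinematic unicycles in a sustained turn, disturbed through the leader, it does not: a follower that reacts late can regain its place by taking the inside line. For the dynamics linearized about any circle, and for any information delay $t_d$, we construct identical predecessor-following controllers with constant spacing that are strongly string stable in two channels mixing speed and lateral offset. The cost is determined exactly. Over all identical mesh stable controllers, the gain from the leader's speed to the followers' lateral offset, maximized over frequency and platoon length, has infimum $t_d\cot\phi^*$, where $\phi^*$ is the steady following angle. For the nonlinear dynamics and delays shorter than the time gap, we give an explicit law under which the total variation of the motion, in two fixed coordinates, never increases from one vehicle to the next. It requires a bound on the leader's total variation that is independent of the platoon length.
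\end{abstract}

\begin{IEEEkeywords}
Vehicular platoons, string stability, mesh stability, constant spacing, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{platoon} is string stable if the disturbances created by its leader do not grow as they travel to its tail. A basic result is that this property conflicts with the constant-spacing policy. If all vehicles apply the same linear controller of finite bandwidth to the motion of their predecessor, an integral constraint forces amplification at some frequency \cite{SPH}. The constraint extends to multivariable vehicles that keep a fixed offset vector \cite{SPH2}. Related limitations hold with limited communication \cite{MB,FS1} and, for disturbances acting on all vehicles, with nonlinear control \cite{FS2}. The usual remedies are leader information, a velocity-dependent spacing \cite{KM}, or non-identical gains \cite{KD}.

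Mesh stability asks for string stability in the longitudinal and lateral directions together \cite{PSH}. Qiu \emph{et al.} \cite{Qiu} study it for unicycles with vehicle-to-vehicle (V2V) communication, using a decoupled linear model. They find an asymmetry: identical gains suffice for steering, while identical longitudinal gains give only the degenerate case in which the follower copies its predecessor instantaneously. The most recent lateral results \cite{LDZ,KLD} cover curved paths, but take the speed as constant. Combined designs such as \cite{Bay} use a time headway and treat corner cutting as a defect to be removed.

The asymmetry in \cite{Qiu} suggests a question that, to our knowledge, has not been asked: \emph{can the lateral direction, which admits identical gains, remove the need for non-identical gains in the longitudinal one?} We show that it can whenever the nominal path is a circle. The vehicles are kinematic unicycles, the turn is sustained, and disturbances enter through the leader. The main contributions are:
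\begin{itemize}
\item For the linearized dynamics on any circle and with any delay $t_d$, identical controllers achieve strong mesh stability with constant spacing. They use no leader information and no localization on the road.
\item In the same setting, the unavoidable lateral motion is found exactly. Its worst-case gain over frequency and platoon length has infimum $t_d\cot\phi^*$. The lower bound extends the integral constraint of \cite{SPH,SPH2} to curves, and diverges as the road straightens.
\item For the nonlinear dynamics, an explicit law makes the total variation non-increasing along the platoon, when the delay is below the time gap and the leader's total variation satisfies an explicit bound. In particular, a platoon of any length can make a small acceleration up to a speed limit and recover its spacing with no vehicle exceeding the limit. With a positive delay, no controller can do this on a straight road.
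\end{itemize}
Closing a gap by turning inside is an old manoeuvre, and \cite{Mar} uses the radius to regulate the phases of constant-speed aircraft. The contribution here is its effect on the limits of string stability.

Section \ref{sec:model} gives the model and definitions. Sections \ref{sec:lin} and \ref{sec:non} treat the linearized and the nonlinear dynamics. Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:con} concludes.

{\bf Notations}: The plane is identified with $\mathbb{C}$, and $j=\sqrt{-1}$. Frequency is denoted by $\nu$, the spectral radius by $\rho(\cdot)$, and $\|T\|_\infty=\sup_\nu\|T(j\nu)\|$. A hat denotes the Laplace transform of the deviation of a signal from its nominal value. For real $u$, $u^\pm=\max\{\pm u,0\}$.

\section{Model formulation and preliminaries}\label{sec:model}
Vehicle $i$ has position $p_i$, heading $\psi_i$ and speed $v_i$, with
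\begin{equation}\label{eq:uni}
\dot p_i=v_ie^{j\psi_i},\qquad \dot v_i=a_i,\qquad \dot\psi_i=\omega_i .
\end{equation}
The leader is $i=0$. The distance $R_i$, following angle $\phi_i$ and orientation angle $\theta_i$ of \cite{Qiu} are given by $p_{i-1}-p_i=R_ie^{j(\psi_i+\phi_i)}$ and $\theta_i=\psi_{i-1}-\psi_i$.

Each follower knows its own motion, and the motion of its predecessor up to $t_d\ge0$ seconds earlier, by sensing or V2V communication. It receives no other message. Unlike in \cite{Qiu}, the delay affects the sensed signals too.

In a \emph{steady formation}, all vehicles travel on one circle of radius $r>R^*/2$ at one speed, with
\begin{equation}\label{eq:steady}
R_i=R^*,\qquad \theta_i=2\phi_i=\Theta(r):=2\arcsin\frac{R^*}{2r}.
\end{equation}
Constant spacing means that $R^*$ depends on neither speed nor radius. Fix a nominal counterclockwise formation with radius $r^*$, speed $v^*$, angular velocity $\Omega=v^*/r^*$ and angles $\theta^*=2\phi^*\in(0,\pi)$. Note that $\Theta'(r^*)=-2\tan\phi^*/r^*$, and put
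\begin{equation}\label{eq:b}
b=\frac{2\tan\phi^*}{\Omega}=\frac{R^*}{v^*\cos\phi^*}.
\end{equation}

\subsection{Error definitions}
Put the origin at the centre of the nominal circle and write $p_i=(r^*+y_i)e^{j\eta_i}$, so that $y_i$ is the lateral offset. The deviation from the nominal motion is described by
\begin{equation}\label{eq:x}
x_i=\begin{bmatrix}\dot\eta_i-\Omega & \Theta'(r^*)\,y_i\end{bmatrix}^T .
\end{equation}
To first order, $v_i=r^*\dot\eta_i+\Omega y_i$ and $\psi_i=\eta_i+\pi/2-\dot y_i/v^*$. Hence $\xi_i=[v_i\ \ \omega_i]^T$ satisfies
\begin{equation}\label{eq:Lam}
\hat\xi_i=\Lambda(s)\hat x_i,\qquad
\Lambda(s)=\begin{bmatrix}r^*&-r^*/b\\ 1& s^2/(\Omega^2b)\end{bmatrix}.
\end{equation}

Let the linearized closed loop of a follower be $\hat x_i=T(s)\hat x_{i-1}$. The angular gap $\eta_{i-1}-\eta_i$ then responds to $x_{i-1}$ through $[1\ \ 0](I-T(s))/s$. In a steady formation concentric with the nominal one, $x_i=x_{i-1}$ and the angular gap is $\Theta(r^*+y_{i-1})$. This gives condition \eqref{eq:adm} below.

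\begin{definition}\label{def:adm}
A controller is \emph{admissible} if its linearized closed loop is a real transfer matrix $T$ such that $\tilde T(s)=e^{st_d}T(s)$ is analytic and bounded on the closed right half-plane, and
\begin{equation}\label{eq:adm}
T(0)=I,\qquad [1\ \ 0]H=[0\ \ 1],\quad H:=-T'(0).
\end{equation}
\end{definition}
Admissibility expresses only stability, delay and constant spacing. The controller may have any order and may know the road.

\subsection{Mesh stability definitions}
All followers use the same controller.
\begin{definition}\label{def:mesh}
An admissible controller is \emph{mesh stable} if $\sup_n\|T^n\|_\infty<\infty$. It is \emph{strongly mesh stable} if, for a constant real invertible matrix $S$,
\begin{equation}\label{eq:diag}
T=S\,\mathrm{diag}(G_1,G_2)\,S^{-1},\qquad \|G_k\|_\infty\le1 .
\end{equation}
\end{definition}
In the strong case each component of $S^{-1}x_i$ is strong frequency-domain string stable (SFSS) in the sense used in \cite{Qiu}. The two channels, however, need not be the longitudinal and lateral ones. The first-order spacing error is
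\[
R_i-R^*=r^*\cos\phi^*(\eta_{i-1}-\eta_i-\theta^*)+\sin\phi^*(y_{i-1}+y_i).
\]
It is the output of a fixed stable system driven by $x_{i-1}$, so mesh stability bounds its gain from $x_0$ uniformly in $i$.

\begin{definition}
Let the leader vary its speed while keeping $y_0=0$. The \emph{sway gain} is
\begin{equation}\label{eq:sway}
\Sigma=\sup_n\Big\|\frac{\hat y_n}{\hat v_0}\Big\|_\infty
=\frac{\cot\phi^*}{2}\sup_n\|(T^n)_{21}\|_\infty .
\end{equation}
\end{definition}

\begin{remark}[Long platoons]\label{rem:long}
A platoon of more than $\pi/\phi^*$ vehicles wraps around the circle, as on a helical ramp. Encounters between vehicles on different laps are not modelled. Our upper bounds hold for every length. The lower bound on $\Sigma$ concerns the supremum over all lengths.
\end{remark}

\section{Control of the linearized platoon}\label{sec:lin}
\subsection{Limits of identical control}
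We first show that steering has to respond to speed.

\begin{theorem}[Integral constraint on a curve]\label{thm:low}
For an admissible mesh stable controller, let
\[
J=\frac1\pi\int_{-\infty}^{\infty}\log\frac{1}{\rho(T(j\nu))}\,\frac{d\nu}{\nu^2}.
\]
Then $J\ge0$, the eigenvalues $h_1,h_2$ of $H$ are real with $t_d+J\le h_1<h_2$, and
\begin{equation}\label{eq:low}
\Sigma\ \ge\ \frac{h_1h_2}{h_2-h_1}\cot\phi^*\ \ge\ (t_d+J)\cot\phi^* .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $C=\sup_n\|T^n\|_\infty$. Each $\tilde T^n$ is bounded and analytic, so the maximum principle gives $\|\tilde T(s)^n\|\le C$ for $\mathrm{Re}\,s\ge0$. In particular $\rho(\tilde T(s))\le1$ there, and $J\ge0$.

We rescale as in the stability theory of difference schemes \cite{RM}. For fixed $s$,
\begin{equation}\label{eq:lim}
\tilde T(s/n)^n\to e^{-s(H-t_dI)}\qquad(n\to\infty).
\end{equation}
The limit is bounded by $C$ on the whole imaginary axis, so $H$ is diagonalizable with real eigenvalues. They are distinct because $H_{12}=1$.

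The logarithm of the spectral radius of an analytic matrix function is subharmonic \cite{Ves}. As in \cite{SPH2}, the nonpositive function $\log\rho(\tilde T)$ is therefore bounded by its Poisson integral:
\[
\frac{\log\rho(\tilde T(\sigma))}{\sigma}\le\frac1\pi\int_{-\infty}^{\infty}\frac{\log\rho(T(j\nu))}{\sigma^2+\nu^2}\,d\nu,\qquad\sigma>0 .
\]
As $\sigma\downarrow0$, the eigenvalues of $(I-\tilde T(\sigma))/\sigma$ tend to $h_k-t_d$, so the left side tends to $t_d-h_1$. The right side tends to $-J$ by monotone convergence. Thus $h_1\ge t_d+J$.

Finally, \eqref{eq:adm} gives $H_{21}=-\det H=-h_1h_2$, so that
\[
(e^{-sH})_{21}=\frac{h_1h_2}{h_2-h_1}\big(e^{-sh_1}-e^{-sh_2}\big).
\]
At $s=j\pi/(h_2-h_1)$ the bracket has modulus $2$. Together with \eqref{eq:lim} and \eqref{eq:sway}, this proves \eqref{eq:low}.
\end{IEEEproof}

\begin{remark}[The degenerate scenario]
If the followers stay in lane when the leader changes speed, then $\Sigma=0$. This forces $t_d=0$ and $\rho(T(j\nu))\equiv1$, which is the marginal scenario met in \cite{Qiu}. On a straight road the steady gap does not depend on the lateral offset, so the first row of $H$ vanishes. Then $H$ has a zero eigenvalue and the marginal scenario is forced whatever the sway, in line with \cite{SPH2}. On a circle, \eqref{eq:adm} leaves both eigenvalues free.
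\end{remark}

\subsection{Proposed identical control approach}
A follower with only relative information must reproduce a translation of its predecessor's circle. In the coordinates \eqref{eq:x} this is an oscillation at frequency $\Omega$, which explains the last interpolation condition below.

\begin{lemma}\label{lem:g}
For every $h>0$ and $\chi\in\mathbb{R}$ there is a stable real rational function $g$ of relative degree three with
\[
g(0)=1,\qquad g'(0)=-h,\qquad g(j\Omega)=e^{-j\chi},
\]
and $|g(j\nu)|<1$ for $\nu\notin\{0,\pm\Omega\}$.
\end{lemma}

\begin{IEEEproof}
If $e^{j\chi}=1$, let $B=1$. Otherwise let
\[
B(s)=\frac{s^2-\epsilon s+q}{s^2+\epsilon s+q},\qquad q=\Omega^2+\epsilon\Omega\cot\frac\chi2 .
\]
For small $\epsilon>0$, $B$ is a stable all-pass function with $B(0)=1$, $B(j\Omega)=e^{-j\chi}$ and $-B'(0)=2\epsilon/q<h$. Put $\kappa=(h+B'(0))/3>0$ and
\[
L(s)=\frac{2s^2+\Omega^2}{2s^2+\Omega^2+\kappa s(s^2+\Omega^2)} .
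\]
The denominator is Hurwitz, since $2\kappa\Omega^2>\kappa\Omega^2$. On the imaginary axis, $2s^2+\Omega^2$ is real and $s(s^2+\Omega^2)$ is imaginary. So $|L|<1$ there, except at $0,\pm j\Omega$, where $L=1$. As $L'(0)=-\kappa$, the function $g=BL^3$ has the required properties.
\end{IEEEproof}

\begin{theorem}[Strong mesh stability with optimal sway]\label{thm:up}
For any $0\le t_d<h_1<h_2$ there is an admissible, strongly mesh stable controller with the following properties.
\begin{enumerate}
\item It uses only its own odometry and the delayed relative pose, speed and angular velocity of its predecessor. Its linearized loop is internally stable, and every counterclockwise steady formation is an exact solution of the nonlinear loop.
\item $G_1$ and $G_2$ are strictly proper, and
\begin{equation}\label{eq:eq}
\Sigma=\frac{h_1h_2}{h_2-h_1}\cot\phi^* .
\end{equation}
\item If $h_1\le b\le h_2$ and $y_0=0$, then $\|\hat v_n/\hat v_0\|_\infty\le1$ for all $n$.
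\end{enumerate}
Consequently, over all admissible mesh stable controllers,
\begin{equation}\label{eq:inf}
\inf\Sigma=t_d\cot\phi^*=t_d\sqrt{(2r^*/R^*)^2-1}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the transfer matrix.} Let $\chi=\theta^*-\Omega t_d$, and let $g_k$ be given by Lemma \ref{lem:g} with $h=h_k-t_d$. Define $T$ by \eqref{eq:diag} with
\[
G_k=e^{-st_d}g_k,\qquad S=\begin{bmatrix}1&1\\h_1&h_2\end{bmatrix}.
\]
Then $T(0)=I$ and $[1\ \ 0]H=[h_1\ \ h_2]S^{-1}=[0\ \ 1]$. So $T$ meets Definitions \ref{def:adm} and \ref{def:mesh}. Moreover,
\begin{equation}\label{eq:Tn}
T^n\begin{bmatrix}1\\0\end{bmatrix}=\frac{h_2G_1^n}{h_2-h_1}\begin{bmatrix}1\\h_1\end{bmatrix}-\frac{h_1G_2^n}{h_2-h_1}\begin{bmatrix}1\\h_2\end{bmatrix}.
\end{equation}
The second component has modulus at most $2h_1h_2/(h_2-h_1)$. With Theorem \ref{thm:low}, this gives \eqref{eq:eq}. Multiplying \eqref{eq:Tn} by $[1\ \ {-1/b}]$ gives
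\[
\frac{\hat v_n}{\hat v_0}=\frac{h_2(b-h_1)}{b(h_2-h_1)}G_1^n+\frac{h_1(h_2-b)}{b(h_2-h_1)}G_2^n .
\]
For $h_1\le b\le h_2$ this is a convex combination, which proves property 3.

\emph{Step 2: relative coordinates.} Let $\tilde p,\tilde\psi$ and $\tilde\xi=[\tilde v\ \ \tilde\omega]^T$ be the predecessor's signals at time $t-t_d$. From its delayed measurements and its odometry, the follower knows
\[
\gamma=\tilde\psi-\psi_i,\qquad
z=(\tilde p-p_i)e^{-j\psi_i}+jr^*(e^{j\gamma}-1).
\]
With $\ell=[1\ \ {-r^*}]$, the model \eqref{eq:uni} gives exactly
\begin{equation}\label{eq:rel}
\dot\gamma=\tilde\omega-\omega_i,\qquad
\dot z=-j\omega_iz+e^{j\gamma}\ell\tilde\xi-\ell\xi_i .
\end{equation}
In the steady formation with $\xi=[v\ \ \omega]^T$, the pair $(\gamma,z)$ takes the value $Q(\xi)$ defined by
\begin{equation}\label{eq:Q}
\gamma=\Theta(v/\omega)-t_d\omega,\qquad z=j(r^*-v/\omega)(e^{j\gamma}-1).
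\end{equation}
Its nominal value is $(\chi,0)$.

\emph{Step 3: stable filters.} Put $W=\Lambda\tilde T\Lambda^{-1}$. It is rational and strictly proper, because $\Lambda=O(s^2)$, $\tilde T=O(s^{-3})$ and $\Lambda^{-1}=O(1)$. Since $\det\Lambda=r^*(s^2+\Omega^2)/(\Omega^2b)$, the only poles of $\Lambda^{-1}$ are simple ones at $\pm j\Omega$. Write
\[
W=e^{-j\chi}I+\Lambda\big[(\tilde T-e^{-j\chi}I)\Lambda^{-1}\big].
\]
The square bracket is analytic at $j\Omega$, because $\tilde T(j\Omega)=e^{-j\chi}I$. By conjugation, $W$ has no pole at $-j\Omega$ either, so it is stable. Since $\ell\Lambda(j\Omega)=0$, we also get $\ell W(\pm j\Omega)=e^{\mp j\chi}\ell$. Together with $W(0)=I$, this shows that the two rows
\[
M_\gamma=\frac{[0\ \ 1](I-W)}{s},\qquad M_z=\frac{e^{j\chi}\ell-\ell W}{s+j\Omega}
\]
form a stable, strictly proper filter $M$. Its second output is complex, as $z$ is.

We claim that $M(0)$ is the Jacobian of $Q$ at the nominal point. First, $M_z(0)=-j(e^{j\chi}-1)\ell/\Omega$ agrees with \eqref{eq:Q}, because the differential of $v/\omega$ is $\ell/\Omega$. Second, $\Lambda'(0)=0$ and $[0\ \ 1]\Lambda(0)=[1\ \ 0]$ give
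\[
M_\gamma(0)\Lambda(0)=[1\ \ 0](H-t_dI)=[-t_d\ \ 1].
\]
This agrees with \eqref{eq:Q}, because $\Lambda(0)$ is the Jacobian of $(v,\omega)$ with respect to $(\omega,\Theta(v/\omega))$.

\emph{Step 4: the controller.} Define the filtered signals
\[
\begin{bmatrix}v^f\\ \omega^f\end{bmatrix}=W\tilde\xi,\qquad
\begin{bmatrix}\gamma^f\\ z^f\end{bmatrix}=Q(W\tilde\xi)+\big(M-M(0)W\big)\tilde\xi ,
\]
and the errors $\varepsilon_\gamma=\gamma-\gamma^f$, $\varepsilon_z=z-z^f$. For any $K>0$, apply
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\omega_i&=\omega^f+K\varepsilon_\gamma,\qquad a_i=\dot v^c+K(v^c-v_i),\\
v^c&=v^f+Kr^*\varepsilon_\gamma+K\,\mathrm{Re}\,\varepsilon_z .
\end{aligned}
\end{equation}
The filters are strictly proper, so $\dot v^c$ is computed from their states and \eqref{eq:rel}, without differentiating measurements. The filter $M-M(0)W$ vanishes at $s=0$, so every steady formation solves the closed loop.

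By the claim in Step 3, the linearization of $(\gamma^f,z^f)$ is the output of $M$. The difference $v_i-v^c$ decays at rate $K$, and the filter transients decay as well. Apart from these, linearizing \eqref{eq:rel} under \eqref{eq:ctrl} gives
\[
\dot\varepsilon_\gamma=-K\varepsilon_\gamma,\qquad
\dot\varepsilon_z=-j\Omega\varepsilon_z-K\,\mathrm{Re}\,\varepsilon_z .
\]
The second equation has characteristic polynomial $s^2+Ks+\Omega^2$. Hence the loop is internally stable, and the errors are not excited by the predecessor. So $\hat\xi_i=e^{-st_d}W\hat\xi_{i-1}$, which by \eqref{eq:Lam} is $\hat x_i=T\hat x_{i-1}$. This proves property 1.

Letting $h_1\downarrow t_d$ and $h_2\to\infty$ in \eqref{eq:eq}, and using Theorem \ref{thm:low}, gives \eqref{eq:inf}.
\end{IEEEproof}

One may insist that the speed itself be an SFSS channel, as in one-dimensional platooning. This has a sharp delay threshold.

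\begin{corollary}[SFSS of the speed]\label{cor:v}
Consider the admissible mesh stable controllers for which $\hat v_i=G\hat v_{i-1}$ for all motions of the predecessor, with a scalar $G$ and $\|G\|_\infty\le1$. None exists if $t_d>b$. If $t_d<b$, they exist, and over this class
\begin{equation}\label{eq:infv}
\inf\Sigma=\min\Big\{b,\ \frac{b\,t_d}{b-t_d}\Big\}\cot\phi^* .
\end{equation}
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:Lam}, the relation $\hat v_i=G\hat v_{i-1}$ makes $[1\ \ {-1/b}]$ a left eigenvector of $T(s)$, hence of $H$. The rows of $H$ are $[0\ \ 1]$ and $[-h_1h_2\ \ h_1+h_2]$, so this means $(b-h_1)(b-h_2)=0$. By Theorem \ref{thm:low}, $b\ge t_d$. The other eigenvalue $h\neq b$ satisfies $h\ge t_d$ and $\Sigma\ge bh\cot\phi^*/|b-h|$.

Conversely, for $t_d<b$ apply Theorem \ref{thm:up} with $\{h_1,h_2\}=\{h,b\}$, where $h>t_d$. The vector $[1\ \ {-1/b}]$ annihilates the column $[1\ \ b]^T$ of $S$, so the speed is one of the two channels. Taking the infimum of \eqref{eq:eq} over $h$ gives \eqref{eq:infv}.
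\end{IEEEproof}

\begin{remark}[Where the lost distance goes]
In Corollary \ref{cor:v}, the speed lags that of the predecessor by $h$ seconds on average, exactly as under a time headway $h$. After a speed increase $\Delta v$, the follower has therefore driven $h\Delta v$ less. The gap still returns to $R^*$ because the follower has taken a shorter path: to first order, $\Omega\int(y_{i-1}-y_i)\,dt=h\Delta v$.
\end{remark}

\section{Control of the nonlinear platoon}\label{sec:non}
The controller \eqref{eq:ctrl} is tuned to one nominal motion, and its mesh stability is a first-order property. We now give a different law, with guarantees for finite manoeuvres that are uniform in the platoon length.

\subsection{Proposed nonlinear control}
Platoons have been analyzed with distance as the independent variable \cite{BJ,LDZ}. For turning vehicles we use the unwrapped heading $\psi\in\mathbb{R}$, which makes the kinematics linear. Let $t_i(\psi)$ and $P_i(\psi)$ be the time and position at which vehicle $i$ has heading $\psi$. With a prime for $d/d\psi$,
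\begin{equation}\label{eq:head}
t_i'=\tau_i,\qquad P_i'=r_ie^{j\psi},
\end{equation}
where $\tau_i=1/\omega_i$, and $r_i=v_i/\omega_i$ is the turning radius. In a steady formation, $P_i=P_{i-1}$ and $t_i-t_{i-1}$ equals the time gap $F(r,\tau)=\tau\Theta(r)$.

Choose two speeds $0<V_1<V_2$, and define linear coordinates $w_1,w_2$ by
\begin{equation}\label{eq:w}
\tau=w_1+w_2,\qquad r=V_1w_1+V_2w_2 .
\end{equation}
With $v=r/\tau$ and $\phi=\Theta(r)/2$, let
\begin{equation}\label{eq:lam}
\lambda_k=-\frac1{2\pi}\frac{\partial F}{\partial w_k}=\frac1\pi\Big(\frac{V_k}{v}\tan\phi-\phi\Big).
\end{equation}
The \emph{operating set} $\mathcal O$ consists of the pairs with $r>R^*/2$ and $\tau>0$ for which $\lambda_1,\lambda_2\in[0,1]$ and $F>t_d$. The nominal motion is in its interior whenever
\begin{equation}\label{eq:int}
t_d<\frac{\theta^*}{\Omega},\qquad
\frac{\phi^*}{\tan\phi^*}<\frac{V_1}{v^*}<\frac{V_2}{v^*}<\frac{\pi+\phi^*}{\tan\phi^*}.
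\end{equation}
Suitable $V_1,V_2$ thus exist on every circle. The proposed law prescribes the trajectory
\begin{equation}\label{eq:law}
\begin{aligned}
t_i(\psi)&=t_{i-1}(\psi)+\frac1{2\pi}\int_{\psi-2\pi}^{\psi}F\,d\sigma,\\
P_i(\psi)&=P_{i-1}(\psi)+j\!\int_{\psi-2\pi}^{\psi}\!\!(e^{j\psi}-e^{j\sigma})\sum_{k=1}^2V_k\lambda_kw_k'\,d\sigma ,
\end{aligned}
\end{equation}
where $F$, $\lambda_k$ and $w_k'$ are evaluated on the predecessor at heading $\sigma$. The law commutes with rigid motions of the plane and with time shifts, so it needs no global coordinates. Its memory is one lap.

The prescribed trajectory $p^c(t)$ can be tracked by choosing $a_i,\omega_i$ so that
\[
(a_i+jv_i\omega_i)e^{j\psi_i}=\ddot p^c+\beta(\dot p^c-\dot p_i)+\alpha(p^c-p_i),
\]
with $\alpha,\beta>0$. Tracking is exact when the platoon starts in formation.

\begin{theorem}[Nonlinear mesh stability]\label{thm:non}
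Let $(r_0,\tau_0)$ be a $C^1$ function of $\psi\in\mathbb{R}$, and let the platoon be in the nominal formation for $\psi\le0$. Assume that $U_k^\pm=\int(w_{k,0}')^\pm d\psi$ are finite, and that the parallelogram
\[
\mathcal B=\{-U_k^-\le w_k-w_k^*\le U_k^+,\ k=1,2\}
\]
is contained in $\mathcal O$. Put $\Gamma=\sum_kV_k(U_k^++U_k^-)$. Then, for every $i\ge1$:
\begin{enumerate}
\item The law \eqref{eq:law} defines a solution of \eqref{eq:uni} with $(r_i,\tau_i)\in\mathcal B$, using only information older than $t_d$.
\item For $k=1,2$,
\begin{equation}\label{eq:tv}
\int|\dot w_{k,i}|\,dt\le\int|\dot w_{k,i-1}|\,dt .
\end{equation}
\item Vehicle $i$ stays within $2\Gamma$ of the nominal circle, and $|R_i-R^*|\le C\Gamma$. The constant $C$ depends only on $V_1$, the nominal formation, and a compact subset of $\mathcal O$ containing $\mathcal B$.
\item If the leader's speed and radius are constant for $\psi\ge\bar\psi$, then for $\psi\ge\bar\psi+2\pi i$ vehicle $i$ is on the leader's circle, at the leader's speed, with $R_i=R^*$.
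\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We prove by induction that $\int(w_{k,i}')^\pm d\psi\le U_k^\pm$. Since vehicle $i$ starts at the nominal point, this implies $(r_i,\tau_i)\in\mathcal B$.

Suppose the bound holds for $i-1$, and differentiate \eqref{eq:law}. In the first line use $F'=-2\pi\sum_k\lambda_kw_k'$. In the second, the integrand vanishes at both endpoints. We obtain \eqref{eq:head}, with $\tau_i,r_i$ given by \eqref{eq:w} and
\[
w_{k,i}(\psi)=w_{k,i-1}(\psi)-\int_{\psi-2\pi}^{\psi}\lambda_kw_{k,i-1}'\,d\sigma .
\]
So $w_{k,i}$ is $C^1$, is nominal for $\psi\le0$, and satisfies
\begin{equation}\label{eq:inc}
w_{k,i}'(\psi)=\big[(1-\lambda_k)w_{k,i-1}'\big](\psi)+\big[\lambda_kw_{k,i-1}'\big](\psi-2\pi).
\end{equation}
The predecessor lies in $\mathcal B\subset\mathcal O$, so $0\le\lambda_k\le1$. Taking positive or negative parts in \eqref{eq:inc}, integrating, and shifting the last term by $2\pi$ gives
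\[
\int(w_{k,i}')^\pm d\psi\le\int(w_{k,i-1}')^\pm d\psi .
\]
This closes the induction.

On $\mathcal B$, both $r$ and $\tau$ are bounded away from zero. So \eqref{eq:head} is a forward unicycle trajectory, defined for all times. Total variation does not depend on the parametrization, which gives \eqref{eq:tv}. At time $t_i(\psi)$ the law uses the predecessor's motion up to $t_{i-1}(\psi)$. The difference of these times is an average of $F$, and so exceeds $t_d$. This proves items 1 and 2.

Let $P^*(\psi)=-jr^*e^{j\psi}$ be the nominal circle. Then
\[
P_i(\psi)-P^*(\psi)=-j\int_{-\infty}^{\psi}(e^{j\psi}-e^{j\sigma})\,r_i'(\sigma)\,d\sigma,
\]
since both sides vanish for $\psi\le0$ and have derivative $(r_i-r^*)e^{j\psi}$. Hence $|P_i-P^*|\le2\int|r_i'|\le2\Gamma$ for all $i\ge0$.

When vehicle $i$ has heading $\psi$, its predecessor has heading $\psi+\theta_i$, where $\int_\psi^{\psi+\theta_i}\tau_{i-1}=t_i(\psi)-t_{i-1}(\psi)$. So $\theta_i$ is an average of values of $F$ on $\mathcal B$, divided by an average of values of $\tau$ on $\mathcal B$. On the convex set $\mathcal B$ we have $|r-r^*|\le\Gamma$ and $|\tau-1/\Omega|\le\Gamma/V_1$, while $\nabla F$ and $1/\tau$ are bounded. Therefore $|\theta_i-\theta^*|\le C_1\Gamma$ for a constant $C_1$ as in item 3. Comparing both vehicles with $P^*$ gives
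\[
|R_i-R^*|\le4\Gamma+r^*|\theta_i-\theta^*|,
\]
which proves item 3.

Finally, suppose the predecessor has constant $(r,\tau)$ from $\bar\psi+2\pi(i-1)$ on. From one lap later, \eqref{eq:law} reads $P_i=P_{i-1}$ and $t_i-t_{i-1}=\tau\Theta(r)$. This is the steady formation \eqref{eq:steady}, and item 4 follows by induction.
\end{IEEEproof}

\begin{remark}[Postponed increments]
By \eqref{eq:inc}, the follower copies part of each increment at the same heading and postpones the rest by one lap. A whole lap is used because the centre of the final circle is then unaffected. The fractions \eqref{eq:lam} make the time gap change by exactly $dF$. The estimate drawn from \eqref{eq:inc} is Harten's argument for total variation diminishing schemes \cite{Har}. We do not claim that \eqref{eq:law} meets Definition \ref{def:mesh} or attains \eqref{eq:inf}.
\end{remark}

\subsection{Accelerating to a speed limit}
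Let the leader accelerate to a speed limit that no vehicle may exceed. On a straight road with $t_d>0$, vehicle $n$ cannot react before time $nt_d$. For large $n$ the leader has reached the limit by then, and the ground lost is never recovered. This holds for all controllers, including nonlinear and non-identical ones. On a circle the outcome is different.

\begin{corollary}[Recovery without overspeed]\label{cor:lim}
Under the assumptions of Theorem \ref{thm:non}, let the leader stay on its circle and accelerate monotonically, in finite time, from $v^*$ to $V_1$. Then $v_i\le V_1$ for all vehicles at all times, and each $R_i$ returns to $R^*$ in finite time. If $r^*\ge R^*$ and $t_d<\theta^*/\Omega$, the assumption $\mathcal B\subset\mathcal O$ holds with $V_2=2v^*$ for all sufficiently small $V_1-v^*>0$.
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:w}, $w_2=(r-V_1\tau)/(V_2-V_1)$. For the leader this increases monotonically to zero. So $w_2\le0$ on $\mathcal B$, which means $v\le V_1$. Recovery is item 4 of Theorem \ref{thm:non}.

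If $r^*\ge R^*$, then $\phi^*\le\pi/6$, and \eqref{eq:int} holds strictly for $V_1=v^*$ and $V_2=2v^*$. As $V_1\downarrow v^*$, the set $\mathcal B$ shrinks to the nominal point, so the last statement follows by continuity.
\end{IEEEproof}

\section{Numerical illustration}\label{sec:num}
The values below are evaluations of the formulas, not simulations. We take $R^*=10$\,m and $v^*=10$\,m/s as in \cite{Qiu}.

Table \ref{tab} gives the optimal sway gains for $t_d=0.1$\,s. The radius $25.5$\,m is that of the turn tested in \cite{Qiu}. The cost is moderate on tight circles and prohibitive on motorway curves, subject to Remark \ref{rem:long}.

\begin{table}[h]
\centering
\caption{Infimal sway gain, in metres per m/s}\label{tab}
\begin{tabular}{lcccc}
\toprule
Radius $r^*$ (m) & 10 & 25.5 & 100 & 500\\
\midrule
All mesh stable controllers, \eqref{eq:inf} & 0.17 & 0.50 & 2.00 & 10.0\\
Speed SFSS by itself, \eqref{eq:infv} & 0.19 & 0.55 & 2.22 & 11.1\\
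\bottomrule
\end{tabular}
\end{table}

For the nonlinear law, let $r^*=20$\,m, $V_1=10.2$\,m/s and $V_2=51$\,m/s, and let the leader accelerate as in Corollary \ref{cor:lim}. Then $\Gamma=1$\,m. On $\mathcal B$ the radius lies in $[19.5,20.5]$\,m and the speed in $[9.99,10.2]$\,m/s. It follows that $0\le\lambda_1<\lambda_2<0.44$ and $F\ge R^*/v>0.98$\,s. So for any delay up to $0.98$\,s and any platoon length, all vehicles keep to these ranges, stay within $2$\,m of the circle, and recover the spacing of $10$\,m.

\section{Conclusions and future work}\label{sec:con}
For unicycles in a sustained turn, constant spacing and identical predecessor-following controllers are compatible with mesh stability against disturbances from the leader. In the linearized model, the straight-road impossibility becomes a trade-off with lateral motion, whose optimal value is $t_d\cot\phi^*$. In the nonlinear model, a law with one lap of memory gives bounds independent of the platoon length, for delays below the time gap and manoeuvres of suitably bounded total variation.

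Disturbances on every vehicle, sensor noise and tyre dynamics were not considered. It is open whether a nonlinear law with length-independent guarantees can approach the optimal sway gain. It is also open whether the mechanism works on a winding road whose curvature changes sign.

\begin{thebibliography}{99}
\bibitem{SPH} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{SPH2} P. Seiler, A. Pant, and J. K. Hedrick, ``String instabilities in formation flight: Limitations due to integral constraints,'' \emph{J. Dyn. Syst. Meas. Control}, vol. 126, 2004.
\bibitem{MB} R. H. Middleton and J. H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{FS1} A. Farnam and A. Sarlette, ``About string stability of a vehicle chain with unidirectional controller,'' arXiv:1810.12616.
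\bibitem{FS2} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
\bibitem{KM} S. Klinge and R. H. Middleton, ``Time headway requirements for string stability of homogeneous linear unidirectionally connected systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.
\bibitem{KD} M. E. Khatir and E. J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{Proc. American Control Conf.}, 2004.
\bibitem{PSH} A. Pant, P. Seiler, and K. Hedrick, ``Mesh stability of look-ahead interconnected systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
\bibitem{Qiu} M. Qiu, D. Liu, H. Wang, W. Yu, and S. Baldi, ``A cooperative implementation of mesh stability in vehicular platoons,'' arXiv:2607.28953.
\bibitem{LDZ} S. Li, S. Darbha, and Y. Zhou, ``Lateral string stability for vehicle platoons: Formulation, definition, and analysis,'' arXiv:2605.01731.
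\bibitem{KLD} N. Kumar, S. Li, and S. Darbha, ``Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty,'' arXiv:2611.20320.
\bibitem{Bay} A. Bayuwindra, J. Ploeg, E. Lefeber, and H. Nijmeijer, ``Combined longitudinal and lateral control of car-like vehicle platooning with extended look-ahead,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 28, 2020.
\bibitem{Mar} H. G. de Marina, Z. Sun, M. Bronz, and G. Hattenberger, ``Circular formation control of fixed-wing UAVs with constant speeds,'' in \emph{Proc. IEEE/RSJ Int. Conf. Intelligent Robots and Systems}, 2017.
\bibitem{RM} R. D. Richtmyer and K. W. Morton, \emph{Difference Methods for Initial-Value Problems}, 2nd ed. Interscience, 1967.
\bibitem{Ves} E. Vesentini, ``On the subharmonicity of the spectral radius,'' \emph{Boll. Un. Mat. Ital. (4)}, vol. 1, 1968.
\bibitem{BJ} B. Besselink and K. H. Johansson, ``String stability and a delay-based spacing policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
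\bibitem{Har} A. Harten, ``High resolution schemes for hyperbolic conservation laws,'' \emph{J. Comput. Phys.}, vol. 49, 1983.
\end{thebibliography}
\end{document}
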